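# Randomly initialized deep equilibrium networks can be solved at any weight scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium network (DEQ) can be used only if its fixed point can be computed. Existing guarantees require small, contractive or monotone weights. We prove that at random initialization the hypothesis of Brouwer's theorem is enough. Consider any wide layer built from Gaussian, symmetric or orthogonal weights, Lipschitz non-linearities, normalization and attention. If it maps a ball into itself, then for each $\varepsilon>0$ a point with residual $\varepsilon$ can be found in time polynomial in the width. For Gaussian and symmetric weights, $O(\varepsilon^{-8})$ matrix-vector products suffice, however large the width. The solver multiplies by transposed weights, and we show that this is necessary. Past the scale at which forward iteration diverges, every solver that does not, including the Broyden and Anderson methods, needs a number of products proportional to the width.

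## 1. Introduction

The output of a DEQ is a solution of
$$z=f(z),\tag{1}$$
where the layer $f$ depends on an input and on weight matrices (Bai et al., 2019). If $f$ ends with a bounded activation or a normalization, Brouwer's theorem gives a solution for any weights, but no way to find it. For general Lipschitz maps, even an approximate solution takes a number of evaluations exponential in the dimension (Hirsch et al., 1989; Rubinstein, 2016).

Guarantees for DEQs have therefore restricted the weights, for instance by making the layer monotone or contractive (Winston & Kolter, 2020; Sato & Iiduka, 2026). Agarwala & Schoenholz (2022) compared Gaussian, orthogonal and symmetric initializations of a one-layer DEQ. For the first two they located, under a free independence assumption, the weight scale at which forward iteration stops converging. They left open the analysis of the solvers used in practice. Gao et al. (2023) justified the wide limit for small Gaussian weights.

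At large scales, mean-field theory predicts chaos (Sompolinsky et al., 1988) and exponentially many unstable fixed points (Wainrib & Touboul, 2013; Stubenrauch et al., 2022). These have been located by heuristic search (Sussillo & Barak, 2013). Randomness alone does not make equations easy: some random polynomial systems have solutions that no Lipschitz algorithm can find, even approximately (Montanari & Subag, 2023; 2026).

In this paper we determine when Equation 1 can be solved at initialization. For the one-layer DEQ we prove the following:

- With Gaussian or orthogonal weights, the divergence threshold is a barrier for every solver that only multiplies by the weight matrix. Beyond it, such a solver needs $\Omega(N)$ products at width $N$ (Theorem 2.1).

We then turn to general architectures, where we obtain our main result (Theorem 3.2):

- Every layer in the tensor program class of Definition 3.1 that maps a ball into itself has an approximate equilibrium computable in polynomial time. There is no condition on the weight scale or on the spectrum of the Jacobian.
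- For Gaussian and symmetric weights, the number of products with the weights and their transposes does not depend on $N$.

The solver is an incremental message passing algorithm. Such algorithms come from spin glass optimization (Subag, 2021; Montanari, 2019), and their reach is described by stochastic control problems (Montanari & Zhou, 2024; Huang et al., 2026). Our new step is to show that, for a fixed point problem, a topological degree forces the control problem to be feasible.

Several tools are borrowed. The martingales we use represent mean curvature flow in higher codimension (Ambrosio & Soner, 1996; Soner & Touzi, 2003). Bounding Morse indices by partial convexity is an idea from geometry (Sha, 1986; White, 2013), and we smooth a value function as Krylov (2000) does. We also use the Gaussian conditioning method of Bolthausen (2014). Our lower bound is related to state evolution bounds for boundedly many steps (Celentano et al., 2020), and to worst-case bounds for transpose-free linear solvers (Dereziński et al., 2026).

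## 2. Theory of one-layer DEQs

### 2.1 Basic model and statistics

For $a,b\in\mathbb R^N$ let $\langle a,b\rangle=a\cdot b/N$ and $\|a\|^2=\langle a,a\rangle$. For a tuple of vectors we add the squared norms. We write $|\cdot|$ for the unnormalized Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. "With high probability" means with probability tending to $1$ as $N\to\infty$.

We consider three matrix families:

- *Gaussian*: i.i.d. $\mathcal N(0,1/N)$ entries.
- *GOE*: symmetric Gaussian, with variance $1/N$ off the diagonal and $2/N$ on it.
- *Orthogonal*: Haar distributed.

The one-layer DEQ is
$$f(z)=\phi(Wz)+x,\qquad W=\sqrt V\,W_0,\tag{2}$$
where $W_0$ comes from one of these families and $\phi$ is bounded and Lipschitz. We take $\langle x,\mathbf 1\rangle=0$ and $\|x\|=\sigma_x>0$; a non-zero mean can be absorbed into $\phi$. With $g$ a standard Gaussian, the mean-field variance $q$ and stability parameter $\chi$ are given by
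$$q=V\big(\mathbb E\,\phi(\sqrt q\,g)^2+\sigma_x^2\big),\qquad \chi(q)=V\,\mathbb E\,\phi'(\sqrt q\,g)^2.\tag{3}$$
The threshold of Agarwala & Schoenholz is $\chi=1$. Below it, the usual recursion for correlations (Poole et al., 2016) shows that forward iteration, started at variance $q$, reaches any fixed residual in a bounded number of steps.

### 2.2 Limits of forward solvers

A *forward solver* knows $\phi$, $V$ and $x$. It may use randomness and unlimited computation, but it sees $W$ only through adaptively chosen products $v\mapsto Wv$. This covers damped iteration, Anderson acceleration, Broyden's method and Newton–GMRES.

**Theorem 2.1.** *Let $W_0$ be Gaussian or orthogonal, and suppose every solution $q$ of Equation 3 has $\chi(q)>1$. There are $\alpha,\varepsilon,c>0$ such that, for large $N$, the output of any forward solver using at most $\alpha N$ products satisfies $\|f(z)-z\|>\varepsilon$ with probability at least $1-e^{-cN}$.*

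The proof is in Appendix A. The order is optimal, since $N$ products reveal $W$. For non-constant $\phi$ the hypothesis holds at all large $V$, because $q$ is of order $V$ and so $\chi(q)\ge c\sqrt V$.

## 3. Theory of general DEQs

### 3.1 Basic model and main theorem

We describe architectures by a version of the tensor programs of Yang (2020). Let $W_1,\dots,W_m$ be independent $N\times N$ matrices, each from one of the three families. Fix finitely many deterministic input vectors, whose rows have an empirical law converging in Wasserstein-2 distance.

**Definition 3.1.** A *layer* is a finite list of instructions, independent of $N$. Starting from $z=(z^1,\dots,z^k)\in(\mathbb R^N)^k$, each instruction computes a new vector in one of three ways:

1. Multiply an earlier vector by some $W_l$ or $W_l^\top$.
2. Apply a Lipschitz function entrywise to earlier vectors and inputs, or multiply an earlier vector entrywise by a uniformly bounded input.
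3. Multiply an earlier vector by a locally Lipschitz function of the inner products of earlier vectors.

The last $k$ vectors form $f(z)$.

This allows any weight scale, any fixed depth, weight sharing, residual connections and ReLU. Instruction 3 gives layer normalization, with the usual regularized denominator. It also gives softmax attention with a fixed number of tokens and heads, with scores scaled by $1/N$. Rectangular Gaussian matrices are assembled from square blocks. Antisymmetric Gaussian matrices are included, as are the invariant families $O\Sigma O'$ and $O\Sigma O^\top$ with $\Sigma$ a bounded diagonal input.

**Theorem 3.2.** *Let $f$ be a layer which, with high probability, maps the ball $\{\|z\|\le r\}$ into itself. For every $\varepsilon\in(0,1)$ there is a randomized solver, with a finite description independent of $N$, whose output satisfies*
$$\|f(z)-z\|\le\varepsilon$$
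*with high probability.*

*If all weights are Gaussian or GOE, the solver uses at most $C\varepsilon^{-8}$ products with the weights and their transposes, where $C$ is independent of $N$ and $\varepsilon$. It uses $O_\varepsilon(N^2)$ operations in all. With orthogonal weights it uses $O_\varepsilon(N^2)$ operations after a bounded number of $N\times N$ matrix multiplications and decompositions.*

We count real arithmetic operations, square roots and Gaussian samples. The hypothesis holds at every weight scale for Equation 2, and for any block that ends with layer normalization.

The rest of this section proves the theorem. Until Section 3.6 all weights are Gaussian.

### 3.2 Reduction to a single neuron

Insert copies so that no vector is multiplied by a matrix twice. Let $d$ be the number of vectors, counting the $k$ arguments, and make them the columns of $\mathbf Z\in\mathbb R^{N\times d}$.

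A *channel* $c$ is one of the $2m$ symbols $W_l,W_l^\top$. We write $W^c$ for its matrix and $c^*$ for the transposed channel. Assign to each column the channel that multiplies it, or an arbitrary channel if there is none. A superscript $c$ selects the columns of channel $c$, and $(\mathcal W\mathbf Z)^c=W^c\mathbf Z^c$.

Round the input rows to finitely many values, called *labels*, with limiting frequencies $\pi_\ell>0$. Do this with mean square error at most $\varepsilon^2$, and with error at most $\varepsilon$ in the bounded inputs outside $o(N)$ rows. The instructions become
$$\mathbf Z_i=\Phi_{\ell(i)}(\mathbf H_i,\mathbf Z_i,\theta),\qquad \mathbf H=\mathcal W\mathbf Z,\qquad\theta=\mathbf Z^\top\mathbf Z/N.\tag{4}$$
We close the loop by defining the first $k$ components of $\Phi$ to be the last $k$ columns, radially retracted to the ball of radius $r$. The retraction factor is a function of $\theta$. For $\theta$ in a bounded set, $\Phi$ is Lipschitz in $(h,z)$ with some constant $L$, and Lipschitz in $\theta$ with constant $L|z|$.

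**Proposition 3.3.** *For small $\varepsilon$, a solver using $C\varepsilon^{-8}$ products outputs $\mathbf Z$ such that, with high probability, $\|\mathbf Z\|\le C$ and the first equation of (4) holds up to $C\varepsilon$ in norm. The rows of $\mathbf Z$ are independent, with square-integrable laws that depend only on their labels.*

This implies Theorem 3.2 for Gaussian weights. Any fixed set of $o(N)$ rows of $\mathbf Z$ is negligible, so undoing the rounding costs $C\varepsilon$. With high probability $\|W_l\|_{\rm op}\le3$, and then every instruction is Lipschitz on bounded sets, uniformly in $N$. Hence the first $k$ columns $z$ are within $C\varepsilon$ of the retraction of $f(z)$. Retract $z$ to the ball, use that $f$ preserves the ball, and rescale $\varepsilon$.

We will construct the law of one row, and we need an a priori bound for it. There is a constant $M\ge1$, independent of $\varepsilon$, with the following property. If $\ell\sim\pi$, $H,Z\in\mathbb R^d$ are random, and $\theta=\mathbb EZZ^\top$, then
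$$\left.\begin{aligned}\|H^a\|_2&\le2\|Z^a\|_2+1\\ \|Z^a\|_2&\le\|\Phi^a_\ell(H,Z,\theta)\|_2+1\end{aligned}\ \text{ for all } a\le d\ \right\}\quad\Longrightarrow\quad\|Z\|_2<M.\tag{5}$$
Indeed, the retraction bounds each of the first $k$ coordinates by $r+1$, and each instruction bounds the next coordinate in terms of earlier ones.

We next describe laws that a solver can realize. A *plan* is a finite sequence of random variables that starts with the label and contains scalar *queries* $e_s$ and *responses* $\xi_s$. Each index $s$ has a channel $c(s)$. We require that:

- $e_s$ precedes $\xi_s$;
- $\xi_s$ is standard Gaussian and independent of everything before it;
- the queries of each channel are orthonormal in $L^2$.

Let $\mathcal E^c$ be the span of the queries of channel $c$. Define operators on $L^2$ by
$$J^cF=\sum_{s:\,c(s)=c}\mathbb E[Fe_s]\,\xi_s,\qquad \widehat W^c=J^c+(J^{c^*})^\dagger.$$
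Note that $\|\widehat W^c\|_{\rm op}\le2$. For a function $F$ of the plan, let $[F]\in\mathbb R^N$ list its values in $N$ copies of the plan.

**Lemma 3.4.** *With one product per query, a solver can generate $N$ independent copies of a plan, the $i$th having label $\ell(i)$, such that for each $F\in L^2$ and each $c$,*
$$\big\|W^c[F]-[\widehat W^cF]\big\|\le4\operatorname{dist}(F,\mathcal E^c)+o_{\mathbb P}(1).$$
*At the price of an arbitrarily small additional error, the solver only needs to evaluate fixed polynomials on each row.*

This is a form of state evolution. We prove it in Appendix B.

### 3.3 Martingales that end at a solution

Let $T_t$, $0\le t\le1$, be a piecewise constant family of invertible $2d\times2d$ matrices, and let
$$\mathcal P=\{P:\ 0\preceq P\preceq I_{2d},\ \operatorname{tr}P=d\}.$$
A continuous martingale $X$ in $\mathbb R^{2d}$ is *admissible* if $d\langle X\rangle_t=T_t^{-1}P_tT_t^{-\top}dt$ with $P_t\in\mathcal P$. Equivalently, for every symmetric matrix $B$, the process
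$$X_t^\top BX_t-\int_0^t\max_{P\in\mathcal P}\operatorname{tr}\big(BT_u^{-1}PT_u^{-\top}\big)\,du$$
is a supermartingale.

Admissible laws therefore form a convex set. If $X_0$ and $T_t^{-1}$ are bounded, the Burkholder–Davis–Gundy inequality gives tightness and uniform bounds on all moments. The supermartingale characterization then passes to weak limits, also when the matrices $T_t$ converge. We use these compactness facts throughout.

**Lemma 3.5.** *Let $\mathbb T$ be a flat torus $\mathbb R^d/p\mathbb Z^d$, and let $G:\mathbb T\times\{|z|\le R\}\to\mathbb R^d$ be continuous and non-zero where $|z|=R$. Suppose $G(0,\cdot)$ has odd degree on the ball. Then there is an admissible martingale $(Y,Z)$ with $Y_0=0$, $|Z_t|\le R$ and $G(Y_1,Z_1)=0$ almost surely.*

*Proof.* Let $\mathcal S\subset\mathbb R^{2d}$ be the periodic zero set of $G$. Define
$$v(t,w)=\inf_X\mathbb E\operatorname{dist}(w+X_1-X_t,\ \mathcal S),\qquad w=(y,z),$$
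where the infimum is over admissible $X$. Extend $v$ to $t\in\mathbb R$ by its values at $t=0$ and $t=1$. It is periodic in $y$, 1-Lipschitz in $w$ and uniformly continuous in $t$, and $v\ge|z|-R$.

By compactness it suffices to show that $\inf_zv(0,(0,z))=0$. Suppose instead that this infimum is $10a>0$.

*Step 1: a differential inequality.* Fix a $d$-dimensional subspace $\Pi\subset\mathbb R^{2d}$. Taking $P_t$ to be the orthogonal projection onto $T_t\Pi$ gives an admissible Gaussian martingale with increments in $\Pi$. Follow it until time $t+s$, and then switch to a nearly optimal martingale. Since $v$ is Lipschitz, the latter can be chosen from a countable family. We get
$$v(t,w)\le\mathbb E\,v(t+s,w+\gamma),$$
where $\gamma$ is a centered Gaussian in $\Pi$, with a law independent of $w$ and $\mathbb E|\gamma|^2\le Ks$. The constant $K$ does not depend on $\Pi$.

Let $\Lambda_\Pi(B)$ be the positive part of the largest eigenvalue of the quadratic form $B$ restricted to $\Pi$. Mollify $v$ in $w$. The last inequality is preserved, and Taylor expansion gives $\partial_tv\ge-K\Lambda_\Pi(\nabla_w^2v)$ for the mollified function, in the sense of distributions. Its Hessian is uniformly continuous in $t$. Mollifying in $t$ on a much finer scale therefore gives a smooth $\psi$ with
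$$|\psi-v|\le a,\qquad\partial_t\psi\ge-K\Lambda_\Pi(\nabla^2_w\psi)-a/2\quad\text{for every }\Pi.\tag{6}$$
Moreover $|\nabla_w\psi|\le1$, and $\psi$ does not depend on $t$ for $t\le-1$.

*Step 2: a Morse function.* Choose a smooth convex function $\kappa(z)\ge0$ which vanishes for $|z|\le R$ and has $|\nabla\kappa|\ge3$ for $|z|\ge R+1$. Let $b$ be the supremum of $\psi+\kappa$ over $|z|\le R+1$. Choose a smooth $\tau(t)$ with $\tau(0)=0$, $\tau(1)=a$ and
$$\tau'\le-a\ \text{ on }(-\infty,-2],\qquad\tau\le-b\ \text{ on }[-2,-1],\qquad\tau'\ge a\ \text{ on }[-1,\infty).$$
On $\mathcal M=\mathbb R\times\mathbb T\times\mathbb R^d$, let $\Theta$ be a Morse function within $\delta$ of $\psi+\kappa+\tau$ in the uniform $C^2$ norm. Here $\delta<1$ and $(K+1)\delta<a/2$. The function $\Theta$ is proper and bounded below. Fix a regular value $a'\in(4a,8a)$ and let $\mathcal M'=\{\Theta\le a'\}$. This set is disjoint from $\mathcal V=\{t=0,\ y=0\}$.

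*Step 3: a linking cycle.* Approximate $G$ by a smooth map such that $0$ is a regular value of both the map and its restriction to $y=0$. Its zero set $\mathcal C$ is a closed $d$-manifold in $\{|z|<R\}$, within distance $a$ of $\mathcal S$. By the degree assumption, it meets $\{y=0\}$ transversally in an odd number of points.

The mod 2 cycle $\{-1,1\}\times\mathcal C$ lies in $\mathcal M'$, and it bounds $[-1,1]\times\mathcal C$ in $\mathcal M$. It does not bound in $\mathcal M\setminus\mathcal V$, because there it has odd intersection number with the properly embedded submanifold $\{t>0,\ y=0\}$. Hence $H_{d+1}(\mathcal M,\mathcal M';\mathbb Z/2)\ne0$.

Up to homotopy, $\mathcal M$ is obtained from $\mathcal M'$ by attaching one $j$-cell for each critical point of index $j$ with value above $a'$ (Milnor, 1963, §3). So $\Theta$ has a critical point of index $d+1$ with value above $a'$.

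*Step 4: contradiction.* At this point $|z|\le R+1$, since otherwise $\nabla_z\Theta\ne0$. Its value then excludes $t\in[-2,-1]$, and $\partial_t\Theta<0$ for $t<-2$. Thus $t>-1$.

The Hessian of $\Theta$ is negative definite on a subspace of dimension $d+1$, and hence on a $d$-dimensional subspace $\Pi$ of $w$-directions. As $\kappa$ is convex, $\Lambda_\Pi(\nabla_w^2\psi)\le\delta$. Equation 6 gives $\partial_t\Theta\ge a-K\delta-a/2-\delta>0$, a contradiction. ∎

### 3.4 Self-consistent equations

We now choose $T_t$ so that an admissible martingale can be realized by products with the weights. Set $\eta=\varepsilon^2$ and $n=\lceil\varepsilon^{-8}\rceil$, with $\varepsilon$ small enough that $M^2\le1/\eta$. For a $d\times d$ matrix, let $\mathcal D$ keep only the $(c,c)$ blocks and let $\mathcal D^*$ keep only the $(c,c^*)$ blocks. Neither increases the operator norm.

A *parameter* $\vartheta$ consists of a matrix $\theta\succeq0$ with $\operatorname{tr}\theta\le M^2$ and, for $1\le j\le n$:

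- symmetric matrices $Q_j=\mathcal DQ_j$ and $\tilde Q_j=\mathcal D\tilde Q_j$ with spectra in $[\eta,3/\eta]$;
- a matrix $\Gamma_j=\mathcal D^*\Gamma_j$ with $\|\Gamma_j\|_{\rm op}\le1/\eta$.

Parameters form a compact convex set. Put $\bar\Gamma=n^{-1}\sum_j\Gamma_j$. On the $j$th time interval of length $1/n$, let $T_t$ be
$$T_j(h,z)=\big(Q_j^{-1/2}(h-\Gamma_jz),\ \tilde Q_j^{1/2}z\big).$$

Since $\Phi$ may be unbounded, Lemma 3.5 need not apply for every $\vartheta$. When it fails, we will use a substitute of very large norm, which Equation 5 rules out at the end.

Let $R$ be large, chosen after $\varepsilon$. For a label $\ell$, define
$$\rho_\ell(\vartheta)=\pm R^{-1}\min_{|z|=R}\big|z-\Phi_\ell(\bar\Gamma z,z,\theta)\big|.$$
When the minimum is positive, the sign is $+$ if the map inside the norm has odd degree on the ball, and $-$ otherwise. By homotopy invariance of the degree, $\rho_\ell$ is continuous.

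Consider admissible laws of $X=(H,Z)$ with $H_0=\bar\Gamma Z_0$ and $|Z_0|\le R$. Writing $\Phi=\Phi_\ell(H_1,Z_1,\theta)$, we use three conditions:
$$\begin{aligned}
&\text{(a)}\quad\mathbb E|Z_1-\Phi|^2\le\varepsilon^2(1+\mathbb E|Z_0|^2),\\
&\text{(b)}\quad\textstyle\sum_a\mathbb E\big(|Z_1^a|-|\Phi^a|\big)_+^2\le\varepsilon^2(1+\mathbb E|Z_0|^2),\\
&\text{(c)}\quad|Z_0|=R\ \text{ almost surely}.
\end{aligned}$$
Note that (a) implies (b). Let $\mathcal L_\ell(\vartheta)$ be the set of such laws that satisfy

- (a), if $\rho_\ell\ge0$;
- (a) and (c), if $-\varepsilon/2<\rho_\ell<0$;
- (b) and (c), if $\rho_\ell\le-\varepsilon/2$.

**Lemma 3.6.** *For $R$ large, the sets $\mathcal L_\ell(\vartheta)$ are non-empty and convex, and their graph over $\vartheta$ is compact.*

*Proof.* Each condition is linear in the law and closed jointly in the law and $\vartheta$. The middle case implies the conditions of both outer cases, which occupy closed ranges of $\rho_\ell$. This gives convexity and compactness.

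The moments of $X_1-X_0$ are bounded uniformly in $\vartheta$ and $R$. Take $R$ so large that $(1+L)\|X_1-X_0\|_2\le\varepsilon R/2$ for every admissible $X$.

If $|\rho_\ell|\le\varepsilon/2$, start any admissible martingale at $(\bar\Gamma z,z)$, where $z$ attains the minimum defining $\rho_\ell$. Then (a) and (c) hold.

If $\rho_\ell<0$, the degree is not $1$. Hence $z=s\,\Phi_\ell(\bar\Gamma z,z,\theta)$ for some $|z|=R$ and $s\in[0,1]$. Starting there gives (b) and (c).

If $\rho_\ell>\varepsilon/2$, let $R'=\varepsilon R/(2L\sqrt d)$. Let $\varrho$ act on each coordinate as the triangle wave of period $4R'$ that is the identity on $[-R',R']$. The map
$$G(y,z)=z-\Phi_\ell(\bar\Gamma z+\varrho(y),z,\theta)$$
does not vanish where $|z|=R$. Apply Lemma 3.5 in the coordinates $y=h-\bar\Gamma z$. The resulting martingale has
$$|Z_1-\Phi|\le2L\,|Y_1|\,\mathbf 1\{|Y_1|>R'\}.$$
The fourth moment of $Y_1$ is bounded independently of $R$, so (a) holds for large $R$. ∎

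Given laws $\mu_\ell\in\mathcal L_\ell(\vartheta)$, let
$$\omega=\min\Big(1,\ M^2\Big/\sum_\ell\pi_\ell\,\mathbb E_{\mu_\ell}|Z_1|^2\Big).$$
Draw $\ell\sim\pi$. With probability $\omega$, draw $X$ from $\mu_\ell$. Otherwise let $Z\equiv0$, and let $H$ be a Brownian motion from $0$ with covariance rate $Q_j$ on interval $j$; this is also admissible. From now on, expectations refer to this mixture. It has $\|Z_1\|_2\le M$, with equality if $\omega<1$, and it satisfies (b).

Let $\Delta_j$ denote the increment over interval $j$. The matrix $\bar P_j=n\,\mathbb E\,(T_j\Delta_jX)(T_j\Delta_jX)^\top$ belongs to $\mathcal P$. In terms of its $d\times d$ blocks, set
$$A=\mathcal D(\mathbb EZ_0Z_0^\top),\quad S_j=\mathcal D\big(\tilde Q_j^{-1/2}\bar P_j^{22}\tilde Q_j^{-1/2}\big),\quad\tilde S_j=\mathcal D\big(Q_j^{-1/2}(I-\bar P_j^{11})Q_j^{-1/2}\big).$$

**Lemma 3.7.** *There are $\vartheta$ and $\mu_\ell\in\mathcal L_\ell(\vartheta)$ such that $\theta=\mathbb EZ_1Z_1^\top$ and, for all $j$,*
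$$Q_j=A+S_j+\eta I,\qquad\tilde Q_j=\tilde S_j+\eta I,\qquad\Gamma_j=\mathcal D^*\big(\tilde Q_j^{-1/2}\bar P_j^{21}Q_j^{-1/2}\big).\tag{7}$$

*Proof.* The right sides are continuous functions of $\vartheta$ and of $\mathsf m$, the collection of second moments of $(X_{j/n})_{0\le j\le n}$ under the $\mu_\ell$. Let $\mathsf m$ range over the convex hull of all its possible values, which is compact.

Consider the following set-valued map on pairs $(\vartheta,\mathsf m)$. Its first component is the parameter nearest to the right sides. Its second component ranges over the moments of laws in the sets $\mathcal L_\ell(\vartheta)$. By Lemma 3.6 and Kakutani's theorem, this map has a fixed point.

At the fixed point $\bar P_j\in\mathcal P$. So $S_j$, $\tilde S_j$ and the right side for $\Gamma_j$ all have norm at most $1/\eta$, while $\|A\|_{\rm op}\le M^2$. The right sides therefore already form a parameter, and the equations hold. ∎

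Equation 7 is a regularized matrix Dyson equation (compare Helton et al., 2007). The condition $\operatorname{tr}\bar P_j=d$, which reflects the number of equations per neuron, says that $\operatorname{tr}(\tilde Q_jS_j)=\operatorname{tr}(Q_j\tilde S_j)$. Substituting Equation 7 gives
$$\operatorname{tr}\big((A+\eta I)\tilde S_j\big)=\eta\operatorname{tr}S_j.\tag{8}$$
This identity is what makes the residual small.

### 3.5 Construction of the solver

We prove Proposition 3.3 by building a plan from the solution of Lemma 3.7.

*Step 1: Gaussian increments.* Let $\beta'$ be an independent standard Brownian motion in $\mathbb R^{2d}$. Put
$$dX^\perp=(I-P_t)^{1/2}d\beta',\qquad d\beta=T_t\,dX+dX^\perp.$$
By Lévy's characterization, $\beta$ is a standard Brownian motion. With superscripts $(1)$ and $(2)$ for the two halves of $\mathbb R^{2d}$, define
$$b_j=Q_j^{1/2}\Delta_j\beta^{(1)},\qquad\tilde b_j=\tilde Q_j^{1/2}\Delta_j\beta^{(2)},\qquad\lambda_j=-Q_j^{-1/2}\Delta_jX^{\perp(1)}.$$
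The definition of $T_j$ gives
$$\Delta_jH=b_j+\Gamma_j\Delta_jZ+Q_j\lambda_j.\tag{9}$$
Since $X$ and $X^\perp$ are orthogonal martingales, $\mathbb E\,\Delta_jZ\,\lambda_j^\top=0$, and
$$\begin{aligned}
n\mathcal D(\mathbb E\,\Delta_jZ\,\Delta_jZ^\top)&=S_j,& n\mathcal D(\mathbb E\,\lambda_j\lambda_j^\top)&=\tilde S_j,\\
n\mathcal D^*(\mathbb E\,\Delta_jZ\,b_j^\top)&=\Gamma_jQ_j,& n\mathcal D(\mathbb E\,\Delta_jZ\,\tilde b_j^\top)&=S_j\tilde Q_j.
\end{aligned}\tag{10}$$

Using Equation 7 and extra independent randomness, split
$$b_j=b_j^0+b_j^1+b_j^2,\qquad\tilde b_j=\tilde b_j^1+\tilde b_j^2$$
into independent Gaussians. Their covariances are $A/n$, $S_j/n$, $\eta I/n$ in the first sum and $\tilde S_j/n$, $\eta I/n$ in the second.

Let $\mathcal F_j$ contain the label, the processes up to time $j/n$, and the first $j$ splittings. The pieces with index $j$ are independent of $\mathcal F_{j-1}$ and independent across channels. Let $\Gamma_j^c$ be the $(c,c^*)$ block of $\Gamma_j$, and $S_j^c$ the $(c,c)$ block of $S_j$. Conditioning on $b_j$ and $\tilde b_j$, Equation 10 gives
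$$\mathbb E\,\Delta_jZ^c(b_j^{i,c^*})^\top=\Gamma_j^c\operatorname{Cov}(b_j^{i,c^*}),\qquad\mathbb E\,\Delta_jZ^c(\tilde b_j^{1,c})^\top=S_j^c\operatorname{Cov}(\tilde b_j^{1,c}).\tag{11}$$

*Step 2: responses.* Put $u_j=\Gamma_j\Delta_jZ+S_j\lambda_j$ and $\hat b_j=\Gamma_jb_j^1+S_j\tilde b_j^1$. For each channel, define
$$w_j^c=\big(\Delta_jZ^c,\ u_j^{c^*}\big),\qquad\xi_j^c=\big(b_j^{1,c},\ \hat b_j^{c^*}\big).$$
These are the same linear function of $(\Delta_jZ^c,\lambda_j^{c^*})$ and of $(b_j^{1,c},\tilde b_j^{1,c^*})$, respectively. By Equation 10 they have the same covariance $C_j^c$, and
$$\|C_j^c\|_{\rm op}\le\nu:=3/(n\eta^3)\le3\varepsilon^2.$$
The vectors $\xi_j^c$ are Gaussian and mutually independent.

*Step 3: queries.* We cannot use $w_j^c$ as the query for $\xi_j^c$, because it depends on that response. We pass it through a small buffer instead. Dropping $c$, take fresh independent variables $p_1\sim\mathcal N(0,\nu I)$ and $\zeta_j\sim\mathcal N(0,C_j-C_j^2/\nu)$, and include them in $\mathcal F_0$. Define
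$$e_j=\nu^{-1}C_jp_j+\zeta_j,\qquad p_{j+1}=p_j-e_j+w_j.$$
Then $e_j$ is $\mathcal F_{j-1}$-measurable.

We claim that $p_j$ has covariance $\nu I$ and is uncorrelated with $e_1,\dots,e_{j-1}$. Given this for $j$, we have $\mathbb Ee_je_j^\top=\mathbb Ep_je_j^\top=C_j$. So $p_j-e_j$ has covariance $\nu I-C_j$ and is uncorrelated with $e_1,\dots,e_j$. Adding the martingale difference $w_j$ proves the claim for $j+1$.

Thus the $e_j$ are mutually uncorrelated, they have the covariances of the $\xi_j$, and
$$\Big\|\sum_{j=1}^ne_j-\sum_{j=1}^nw_j\Big\|_2=\|p_1-p_{n+1}\|_2\le C\varepsilon.\tag{12}$$

Add an initial round with $e_0^c=Z_0^c$ and $\xi_0^c=\sum_jb_j^{0,c}$. These have equal second moment matrices, and $e_0^c$ is orthogonal to all later queries.

List the variables in this order: the label, $X_0$ and the buffer noises; then $\xi_0$; then, for each $j$ in turn, $e_j$, $\xi_j$ and the remaining variables of step $j$. Each $\xi_j$ with $j\ge1$ is independent of $\mathcal F_{j-1}\vee\sigma(\xi_0)$. This is because $\xi_j$ and $(b_i^0)_{i\ge j}$ are independent of each other and jointly independent of $\mathcal F_{j-1}$. After whitening each pair $(e_j^c,\xi_j^c)$ and discarding null directions, we have a plan with at most $2d(n+1)$ queries.

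*Step 4: the product with the weights.* By Equation 12, $Z_1^c$ is within $C\varepsilon$ of $e_0^c$ plus the first components of the $e_j^c$. So its entries are within $C\varepsilon$ of $\mathcal E^c$, and
$$\Big\|J^cZ_1^c-\sum_j(b_j^0+b_j^1)^c\Big\|_2\le C\varepsilon.$$

By Equation 11 and the martingale property, the projection of $Z_1^c$ onto the responses of channel $c^*$ is $\bar\Gamma^c\xi_0^{c^*}+\sum_j\hat b_j^c$. The operator $(J^{c^*})^\dagger$ replaces each of these responses by its query. Since $H_0=\bar\Gamma Z_0$, Equation 12 gives
$$\Big\|(J^{c^*})^\dagger Z_1^c-H_0^c-\sum_ju_j^c\Big\|_2\le C\varepsilon.$$

On the other hand, Equations 7 and 9 give
$$H_1=H_0+\sum_j(b_j^0+b_j^1+u_j)+\sum_jb_j^2+\sum_j(A+\eta I)\lambda_j.$$
The sum of the $b_j^2$ has mean square $\eta d$. By Equation 8, the last sum has mean square
$$\frac1n\sum_j\operatorname{tr}\big((A+\eta I)^2\tilde S_j\big)\le(M^2+1)\,\frac\eta n\sum_j\operatorname{tr}S_j\le(M^2+1)M^2\eta.$$
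Therefore
$$\|\widehat W^cZ_1^c-H_1^c\|_2\le C\varepsilon,\tag{13}$$
where $C$ depends only on $d$ and $M$.

*Step 5: removing the substitutes.* For small $\varepsilon$, Equation 13 and condition (b) give both hypotheses of Equation 5 for $(H_1,Z_1)$. Thus $\|Z_1\|_2<M$, which forces $\omega=1$.

Take $R$ with $R^2\min_\ell\pi_\ell>M^2$. Since $\|Z_0\|_2\le\|Z_1\|_2$, no label satisfies (c). So every label satisfies (a), and
$$\|Z_1-\Phi_\ell(H_1,Z_1,\theta)\|_2\le\varepsilon\sqrt{1+M^2}.$$

Run the solver of Lemma 3.4 and output $\mathbf Z=[Z_1]$. By Equation 13, $\|\mathcal W\mathbf Z-[H_1]\|\le C\varepsilon$ with high probability. By the law of large numbers, $\mathbf Z^\top\mathbf Z/N\to\theta$, and the last display holds for the empirical norm up to $o_{\mathbb P}(1)$. The Lipschitz bounds on $\Phi$ now give Proposition 3.3. ∎

### 3.6 Symmetric and orthogonal weights

Let $W$ be GOE, and let $K$ be an independent antisymmetric Gaussian matrix with off-diagonal variance $1/N$. Then $W'=(W+K)/\sqrt2$ has i.i.d. entries, and
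$$W=(W'+W'^\top)/\sqrt2,\qquad K=(W'-W'^\top)/\sqrt2.$$
Given either $W$ or $K$, the solver samples the other and rewrites the layer in terms of $W'$. This proves the GOE case.

Now let $O$ be Haar on $SO(N)$. Write $O=U\operatorname{diag}(e^{\alpha_i\mathsf J})U^\top$, where $\mathsf J$ is the planar rotation by $\pi/2$ and the $\alpha_i\in[0,\pi]$ are increasing. For odd $N$ there is an extra block equal to $1$. By first conjugating $O$ with an independent Haar matrix, the solver can take $U$ Haar and independent of the angles.

Let $s_i$ be the increasing moduli of the eigenvalue pairs of an independent antisymmetric Gaussian matrix. Then $K=U\operatorname{diag}(s_i\mathsf J)U^\top$, with an extra zero block for odd $N$, is antisymmetric Gaussian.

The empirical laws of the $\alpha_i$ and the $s_i$ converge to the uniform and quarter-circle laws. Let $\upsilon$ be $\pi$ times the quarter-circle distribution function, extended as an odd function. Uniform convergence of distribution functions gives $\max_i|\alpha_i-\upsilon(s_i)|\to0$ in probability. Choose a real polynomial $p$ with $|p(\mathrm is)-e^{\mathrm i\upsilon(s)}|\le\varepsilon/2$ for $|s|\le3$. With high probability,
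$$\|O-p(K)\|_{\rm op}\le\varepsilon.$$

Replace $O$ and $O^\top$ by $p(K)$ and $p(-K)$. This gives a layer with Gaussian weights, to which we apply Proposition 3.3 with a much smaller tolerance. That proposition does not use invariance of the ball. The columns belonging to the original layer then satisfy the original instructions up to $C\varepsilon$. The constant does not depend on $p$, because $\|p(K)\|_{\rm op}\le2$.

Finally, a Haar orthogonal matrix differs from a Haar element of $SO(N)$ by at most the sign of one column. This is negligible, since any one row of $\mathbf Z$ is. The proof of Theorem 3.2 is complete. ∎

## 4. Conclusions

### 4.1 Differences between the matrix families

For forward solvers, Gaussian and orthogonal weights have the same threshold, and symmetric weights have none. A product with a symmetric matrix is also a product with its transpose. So for GOE weights, Theorem 3.2 gives a forward solver with a bounded number of products at every scale. For one layer with a monotone activation, the energy function of Hopfield (1984) explains this. General layers have no such function.

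Once transposes are allowed, all three families are solvable in polynomial time.

### 4.2 Practical implications

By Theorem 2.1, no tuning of Broyden's method or Anderson acceleration makes a wide one-layer DEQ cheap to solve past the divergence threshold. The missing operation is the transposed product, which backpropagation already uses.

Theorem 3.2 does not yet give a practical solver. Its polynomials come from a fixed point argument. They do not depend on $N$ or on the sampled weights, but we have no bound on their size or on the cost of finding them, and we have run no experiments. The guarantee is a small residual, which is the usual stopping rule for DEQs. We do not claim that the output is stable, unique, or close to an exact equilibrium.

### 4.3 Future directions

The main open question is whether exact equilibria can be found in polynomial time beyond the threshold. It would also be useful to determine the best power of $\varepsilon$, and to extend Theorem 3.2 to trained weights and to a growing number of tokens.

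## A. Forward solver theory

We prove Theorem 2.1.

### A.1 The correlation map

Let $\phi_t(h)=\mathbb E\,\phi(h+\sqrt t\,g)$. For $0\le s\le q$, define
$$\Psi_q(s)=V\big(\sigma_x^2+\mathbb E\,\phi_{q-s}(\sqrt s\,g)^2\big).$$
This function is bounded and jointly continuous. If $\hat\phi_k$ are the normalized Hermite coefficients of $\phi(\sqrt q\,\cdot)$, then
$$\Psi_q(s)=V\sigma_x^2+V\sum_k\hat\phi_k^2(s/q)^k.$$
So $\Psi_q$ is non-decreasing, with left derivative $\chi(q)$ at $s=q$.

Equation 3 reads $\Psi_q(q)=q$. By hypothesis, each solution $q$ has some $s<q$ with $\Psi_q(s)<s$. Continuity and compactness give $\eta_0>0$ such that
$$|\Psi_q(q)-q|\le\eta_0\quad\Longrightarrow\quad\Psi_q(s)+\eta_0\le s\ \text{ for some }s\in[0,q).\tag{14}$$

### A.2 Uniform concentration

Append the output $z$ as a last query. After orthonormalizing and padding, we may assume that the queries are orthonormal vectors $e_1,\dots,e_n$ with $n=\lfloor\alpha N\rfloor+1$. Let $P_j$ project onto the span of the first $j$.

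In the Gaussian case, $\xi_j=W_0e_j$ is a standard Gaussian vector independent of the past. In the orthogonal case we can construct such vectors $\xi_j$ whose Gram–Schmidt orthonormalization is $(W_0e_j)$. The triangular factor has independent $\mathcal N(0,1/N)$ entries above the diagonal, and its $j$th diagonal entry is distributed as $(\chi^2_{N-j+1}/N)^{1/2}$. It is therefore within $C\sqrt\alpha$ of the identity in operator norm, except with exponentially small probability.

For $a\in\mathbb R^n$, put $h_j=\sum_{i\le j}a_i\xi_i$ and $q_j=\sum_{i\le j}a_i^2$. Let $A_0=\sqrt V(\sup|\phi|+\sigma_x+1)$, and fix $\eta>0$. We claim that for small $\alpha$, except with exponentially small probability, all $|a|\le A_0$ satisfy
$$\Big|V\|x+\phi_{q_n-q_j}(h_j)\|^2-\Psi_{q_n}(q_j)\Big|\le\eta\qquad(0\le j\le n),\tag{15}$$
$$\big\|P_{j+1}\big(\phi(h_n)-\phi_{q_n-q_j}(h_j)\big)\big\|\le\eta\qquad(0\le j<n).\tag{16}$$

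First fix $a$ and $j$. Equation 15 follows from Hoeffding's inequality and $\langle x,\mathbf 1\rangle=0$. For Equation 16, condition on the history up to the choice of $e_{j+1}$. The projection is then fixed, and the vector it acts on has independent, centered, bounded entries. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere in its range. Each bound holds with $\eta/2$ in place of $\eta$, except with probability $C\,5^ne^{-c\eta^2N}$.

Outside an exponentially unlikely event, $\|\sum_ia_i\xi_i\|\le3|a|$ for all $a$. Both left sides are then $C$-Lipschitz in $a$, because $\phi_t(h)$ is Lipschitz in $(\sqrt t,h)$. A union bound over $j$ and over a net of $(C/\eta)^n$ values of $a$ proves the claim when $\alpha$ is small.

### A.3 Conclusion of the proof

Suppose $\|f(z)-z\|\le\varepsilon\le1$, and let $a_j=\sqrt V\langle z,e_j\rangle$. Then $|a|\le A_0$, $q_j=V\|P_jz\|^2$, and $\|Wz-h_n\|\le C\sqrt\alpha$. For small $\alpha$ and $\varepsilon$, it follows that $\|z-x-\phi(h_n)\|\le\eta$.

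Write $q=q_n$. Equation 15 with $j=n$ gives $|\Psi_q(q)-q|\le C\eta$. Equation 16 gives
$$\|P_{j+1}z\|\le\|x+\phi_{q-q_j}(h_j)\|+2\eta,$$
so $q_{j+1}\le\Psi_q(q_j)+C\eta$ by Equation 15.

Choose $\eta$ with $C\eta\le\eta_0$, and take $s<q$ from Equation 14. Since $q_0=0$ and $\Psi_q$ is non-decreasing, induction gives $q_j\le s$ for all $j$. This contradicts $q_n=q$. ∎

## B. Gaussian conditioning

We prove Lemma 3.4. Sample each variable of the plan from its conditional law given the preceding ones. This writes it as a function of the label, the preceding responses, and auxiliary independent Gaussians. The solver draws the auxiliary variables itself and evaluates these functions row by row. It remains to produce the responses.

At query $s$, let $c=c(s)$. Orthonormalize $[e_s]$ against the earlier queries of channel $c$ to get $\hat e_s$. In the degenerate case, take any unit vector orthogonal to them. Let $P$ project onto the earlier vectors $\hat e_r$ of channel $c^*$. With $\zeta$ a fresh standard Gaussian vector, set
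$$[\xi_s]=(I-P)W^c\hat e_s+P\zeta.$$

The past has revealed $W^c$ only through $PW^c$ and through its action on the earlier queries of channel $c$. So $(I-P)W^c\hat e_s$ is conditionally a standard Gaussian vector in the range of $I-P$. Thus $[\xi_s]$ is standard Gaussian and independent of the past, and the rows are exactly independent copies of the plan.

If $r<s$ has channel $c^*$, then $W^{c^*}\hat e_r-[\xi_r]$ lies in the span of earlier queries of channel $c$. It is therefore orthogonal to $\hat e_s$. Hence
$$W^c\hat e_s=[\xi_s]+\sum_{r<s:\ c(r)=c^*}\big(\langle[\xi_r],\hat e_s\rangle-\langle\hat e_r,[\xi_s]\rangle\big)\,\hat e_r.\tag{17}$$

By the law of large numbers, empirical inner products converge to their expectations. So $\|\hat e_s-[e_s]\|\to0$, the first inner product in Equation 17 tends to $\mathbb E[\xi_re_s]$, and the second tends to $0$. Since $\mathbb E[\xi_re_s]=0$ for $r\ge s$, we obtain $\|W^c[e_s]-[\widehat W^ce_s]\|\to0$ in probability.

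This proves the estimate for $F\in\mathcal E^c$. For $F\perp\mathcal E^c$, use $\|W^c\|_{\rm op}\le3$ and $\|\widehat W^cF\|_2\le\|F\|_2$.

Finally, for each label, the queries and the output are square-integrable functions of finitely many independent Gaussians. Approximate them in $L^2$ by polynomials in the same variables, with rational coefficients. The responses remain exactly independent Gaussians, and Equation 17 still holds. The limiting inner products change by arbitrarily little, and so does the error. ∎
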